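\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\Ex}{\mathbb E}
\newcommand{\Real}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\hl}{\hat\lambda}
\newcommand{\Ot}{\mathcal O_2}

\begin{document}

\title{A Short Convergence Proof for\\ Federated Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) with a fairness constraint leads to a minimax problem. Dunda and Song stated an $\mathcal O(T^{-2/3})$ rate for their algorithm FFALM when each local risk is Polyak--\L{}ojasiewicz (PL) in the model and strongly concave in the dual variable. This paper gives a short, self-contained analysis and shows that the truth of their theorem depends on the parameter domain. If the hypotheses hold on all of $\Real^d$, the theorem is true as stated and follows from one chain of inequalities, because the risks are then constant in the model. On a restricted domain the stated bound can fail, and the original proof in fact ends with an additional nonvanishing term. We prove that final bound on every convex domain, with a nonvanishing term that is no larger. The proof applies one scalar induction twice and uses no joint Lyapunov function.
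\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{fedavg}, clients train a common model on data that they keep to themselves, and a server averages their updates. A group fairness requirement can be included through a dual variable, which turns training into a minimax problem. The algorithm FFALM of Dunda and Song \cite{ffalm} follows this approach. In every round, each client takes several descent steps on the model and one ascent step on the dual variable.

The main theorem of \cite{ffalm} asserts that the excess primal risk after $T$ rounds satisfies
\begin{equation}
\Ex R(w_{T+1})-R^*=\mathcal O\biggl(\frac{\Gamma+B_w^2+B_\lambda^2}{T^{2/3}}\biggr), \label{eq:stated}
\end{equation}
where $\Gamma$ measures heterogeneity and $B_w^2,B_\lambda^2$ bound the gradient noise. Its proof uses six lemmas, one of them imported, and couples the primal and dual errors through a time-varying weight. However, the last inequality of that proof has the form
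\begin{equation}
\Ex R(w_{T+1})-R^*\le\frac{\kappa^2}{\mu}-\frac\Gamma2+\mathcal O(T^{-2/3}), \label{eq:reached}
\end{equation}
where $\kappa$ is a gradient dissimilarity constant and $\mu$ is the PL constant. A simpler proof therefore has to account for both \eqref{eq:stated} and \eqref{eq:reached}.

\subsection{Contributions}
The model space $\W\subseteq\Real^d$ is left unspecified in \cite{ffalm}. We treat both the whole space and its convex subsets.
\begin{itemize}
\item For $\W=\Real^d$, we prove \eqref{eq:stated} exactly as stated in a few lines (Theorem~\ref{thm:whole}). This case is degenerate, since the hypotheses force the excess risk to be zero.
\item For every convex $\W$, we prove \eqref{eq:reached} with the constant term improved to $\frac{\kappa^2}{2\mu}-\max\{\Gamma,0\}$ (Theorem~\ref{thm:main}). The proof does not use the degeneracy. It bounds the dual error on its own and then treats that error as a bias in the primal step. The constant term disappears if the global risk is also PL.
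\item We show that \eqref{eq:stated} is false for general convex $\W$ (Proposition~\ref{prop:example}). Hence no proof can dispense with a constant term in that generality.
\end{itemize}

\section{Related Work}
We group the earlier analyses into centralized and federated ones and indicate which ideas are taken from each.

\subsection{Convergence in centralized learning}
The authors of \cite{agda} analyzed gradient descent ascent under two-sided PL conditions with a potential that combines the primal and dual errors. The authors of \cite[Theorem 3]{dpsgda} obtained the rate $T^{-2/3}$ for PL--strongly-concave problems using a time-varying combination, and \cite{ffalm} follows their proof. The same rate appears in compositional \cite{scgd} and bilevel \cite{ttsa} optimization. The closest precedent for our argument is \cite[Lemma 2]{scgd}, where bounded gradients give the tracking error a recursion that does not involve the optimality gap. We use that idea here. Our scalar induction is a variant of Chung's lemma \cite{chung}, and the regularity of the primal risk is standard \cite{linjin}. We prove the forms that we need.

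Globally bounded gradients are known to conflict with strong convexity \cite{nguyen} and with the PL condition \cite[Section 3]{retro}. The authors of \cite[Theorem 2.1]{masiha} used the gradient ascent flow to show that a smooth function on $\Real^d$ is constant if $f-\inf f\le\tau\|\nabla f\|^\alpha$ for some $\alpha\in[1,2)$. The constancy behind Theorem~\ref{thm:whole} also follows from their case $\alpha=1$. Our proof replaces the flow by a single ascent step.

\subsection{Convergence in FL}
Controlling client drift through bounded gradients, and measuring heterogeneity by a gap between optimal values, are familiar from the analysis of FedAvg in \cite{li}. Local descent ascent methods were studied in \cite{deng,sharma}. A feature of \cite{ffalm} is that the PL condition is imposed on each client, although this condition is not preserved by sums \cite{retro}. Our Lemma~\ref{lem:pl} slightly sharpens the way \cite[Lemma 2]{ffalm} handles this point. Appendix B of \cite{ffalm} already reports a numerical run that approaches a nonoptimal point. Proposition~\ref{prop:example} gives an exact instance of that behavior.

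\section{Preliminaries}
This section fixes the notation and recalls the iteration to be analyzed.

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean. The model $w$ lies in a convex set $\W\subseteq\Real^d$, and the dual variable $\lambda$ lies in $\Real^m$ (in \cite{ffalm}, $m=1$). Client $i\in\{1,\dots,N\}$ has a local risk $F_i(w,\lambda)$ and a weight $p_i\ge0$, with $\sum_ip_i=1$. We omit the subscript $S$ that marks empirical risks in \cite{ffalm}, and set
\begin{gather*}
F=\sum_ip_iF_i,\qquad R(w)=\max_\lambda F(w,\lambda),\\
R^*=\inf_{w\in\W}R(w),\qquad F_i^*=\inf_{w\in\W}\max_\lambda F_i(w,\lambda),\\
\Gamma=R^*-\sum_ip_iF_i^*.
\end{gather*}
These quantities are finite under the assumptions below. The number $\Gamma$ can have either sign.

\subsection{Minimax FL Framework}
Round $t\ge1$ starts from $(w_t,\lambda_t)$. Each client sets $w_i^{t,0}=w_t$ and, for $0\le k<E$, computes
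\begin{equation}
w_i^{t,k+1}=w_i^{t,k}-\eta_{w,t}\nabla_wF_i(w_i^{t,k},\lambda_t;\xi_i^{t,k}). \label{eq:local}
\end{equation}
After one local dual step and aggregation, the server holds
\begin{equation}
\begin{aligned}
w_{t+1}&=\sum_ip_iw_i^{t,E},\\
\lambda_{t+1}&=\lambda_t+\eta_{\lambda,t}\sum_ip_i\nabla_\lambda F_i(w_i^{t,E},\lambda_t;\xi_i^{t,E}).
\end{aligned}\label{eq:server}
\end{equation}
Each $\xi_i^{t,k}$ is a fresh batch. There is no projection, so the iterates are assumed to stay in $\W$, where the risks are defined.

FFALM is this iteration with an augmented Lagrangian as $F_i$. That particular function is affine in $\lambda$. The theorem in \cite{ffalm}, like ours, concerns the iteration for risks that are strongly concave in $\lambda$.

\section{Convergence of FFALM}
We first recall the hypotheses of \cite{ffalm}. We then state the two bounds and the counterexample.

\subsection{Definitions and Assumptions}
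\begin{definition}
A differentiable function $h$ is $L$-smooth if $\nabla h$ is $L$-Lipschitz. It is $\mu$-PL if $\|\nabla h\|^2\ge2\mu(h-\inf h)$ on its domain. It is $\rho$-strongly concave if, for all $x,y$,
\[
h(y)\le h(x)+\langle\nabla h(x),y-x\rangle-\tfrac\rho2\|y-x\|^2.
\]
\end{definition}

\begin{assumption}[Bounded Variance]\label{as:var}
Conditionally on all earlier randomness, each sampled gradient in \eqref{eq:local} and \eqref{eq:server} is unbiased, with variance at most $B_w^2$ and $B_\lambda^2$, respectively.
\end{assumption}

\begin{assumption}[Bounded Dissimilarity]\label{as:dis}
For some $\beta\ge1$ and $\kappa\ge0$, and all $(w,\lambda)$,
\[
\sum_ip_i\|\nabla_wF_i(w,\lambda)\|^2\le\beta^2\|\nabla_wF(w,\lambda)\|^2+\kappa^2.
\]
\end{assumption}

\begin{assumption}[Bounded Gradient]\label{as:grad}
For all $i$ and $(w,\lambda)$, we have $\|\nabla_wF_i(w,\lambda)\|\le G$.
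\end{assumption}

\begin{assumption}[Local Geometry]\label{as:geo}
For some $L,\mu,\rho>0$, every $F_i$ is $L$-smooth, $\mu$-PL in $w$ for fixed $\lambda$, and $\rho$-strongly concave in $\lambda$ for fixed $w$.
\end{assumption}

The letter $\kappa$ also denotes $L/\mu$ in \cite{ffalm}. All three results below hold whether or not the two meanings are identified.

\subsection{Theoretical Convergence Guarantee}
\begin{thm}\label{thm:whole}
Let $\W=\Real^d$ and let Assumptions \ref{as:grad} and \ref{as:geo} hold. Then $R(w_{T+1})=R^*$ for all $T$ and all step sizes. In particular, \eqref{eq:stated} holds.
\end{thm}
\begin{IEEEproof}
Fix $i$ and $\lambda$, and put $h=F_i(\cdot,\lambda)-\inf F_i(\cdot,\lambda)\ge0$. The PL condition and the gradient bound give $M:=\sup h\le G^2/(2\mu)$. For every $w$,
\begin{align*}
M\ge h\bigl(w+\tfrac1L\nabla h(w)\bigr)&\ge h(w)+\tfrac1{2L}\|\nabla h(w)\|^2\\
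&\ge\bigl(1+\tfrac\mu L\bigr)h(w),
\end{align*}
by smoothness and then the PL condition. Taking the supremum over $w$ gives $M=0$. Thus no $F_i$ depends on $w$, and $R$ is constant.
\end{IEEEproof}

The next theorem includes the domains on which the problem is not trivial.

\begin{thm}\label{thm:main}
Let $\W$ be convex and let Assumptions \ref{as:var}--\ref{as:geo} hold. Take $\eta_{w,t}=\frac{2\beta^2}{\mu t}$ and $c_1t^{-2/3}\le\eta_{\lambda,t}\le c_2t^{-2/3}$, with any $c_1,c_2>0$. Put $\hl(w)=\arg\max_\lambda F(w,\lambda)$ and
\begin{align*}
\delta&=\frac{\kappa^2}{2\mu}-\max\{\Gamma,0\},\\
\sigma^2&=G^2+B_w^2+B_\lambda^2+\Ex\|\lambda_1-\hl(w_1)\|^2.
\end{align*}
Then, for every $T\ge1$,
\begin{equation}
\Ex R(w_{T+1})-R^*\le\delta+\frac{C\sigma^2}{T^{2/3}}, \label{eq:main}
\end{equation}
where $C$ depends only on $L,\mu,\rho,\beta,E,c_1,c_2$. If the global risk $F(\cdot,\lambda)$ is also $\mu$-PL for every $\lambda$, then \eqref{eq:main} holds with $0$ in place of $\delta$.
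\end{thm}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:proof}.
\end{IEEEproof}

Since $\delta\le\kappa^2/\mu-\Gamma/2$, Theorem~\ref{thm:main} implies \eqref{eq:reached}. It gives convergence to $R^*$ at the rate $T^{-2/3}$ when $\kappa=0$ or the global risk is PL. The admissible dual step sizes include the choice $\min\{1/L,\,4/(\rho t^{2/3})\}$ made in the proof in \cite{ffalm}.

Our proof uses Assumption~\ref{as:grad} only along the run, in the form $\Ex\|\nabla_wF_i(w_i^{t,k},\lambda_t)\|^2\le G^2$. With this weaker hypothesis, Theorem~\ref{thm:main} is nontrivial even on $\Real^d$. The proof is also unchanged if $\lambda$ is confined to a convex set that contains all $\lambda_t$ and a stationary point of each $F(w,\cdot)$.

Finally, the constant term cannot be deleted in general.

\begin{prop}\label{prop:example}
There is an instance of the setting of Theorem~\ref{thm:main} with two clients, a compact interval $\W$, exact gradients and $\Gamma>0$, in which $\Ex R(w_{T+1})-R^*\ge1$ for all $T$. Hence \eqref{eq:stated} fails for this instance.
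\end{prop}
\begin{IEEEproof}
The instance is constructed in Appendix~\ref{app:example}.
\end{IEEEproof}

\section{Conclusion}
We gave short proofs of the convergence bounds for the FFALM iteration. The stated theorem holds on $\Real^d$ for a degenerate reason, and on general convex domains it holds only after a heterogeneity term is added. The rate $T^{-2/3}$ needs no joint analysis of the two variables. The model moves by order $1/t$ per round, so the dual variable tracks its maximizer to within order $t^{-1/3}$, and the square of that error gives the primal rate.

\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}
Three elementary facts precede the proof. The average $F$ inherits smoothness and strong concavity from the $F_i$. Hence $\hl(w)$ exists, is unique, and satisfies $\nabla_\lambda F(w,\hl(w))=0$. Adding the strong concavity inequalities at $\lambda$ and $\hl(w)$ gives
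\begin{equation}
\langle\lambda-\hl(w),\nabla_\lambda F(w,\lambda)\rangle\le-\rho\|\lambda-\hl(w)\|^2. \label{eq:mono}
\end{equation}
Write $g(w)=\nabla_wF(w,\hl(w))$. We do not need to know that $R$ is differentiable.

\begin{lemma}\label{lem:reg}
For $w,w'\in\W$ and $\Delta=w'-w$,
\begin{gather}
\|\hl(w')-\hl(w)\|\le\tfrac L\rho\|\Delta\|, \label{eq:lip}\\
R(w')\le R(w)+\langle g(w),\Delta\rangle+\tfrac12\bigl(L+\tfrac{L^2}\rho\bigr)\|\Delta\|^2. \label{eq:descent}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $\lambda=\hl(w)$ and $u=\nabla_\lambda F(w',\lambda)$. Since $\nabla_\lambda F(w,\lambda)=0$, we have $\|u\|\le L\|\Delta\|$. Applying \eqref{eq:mono} at $w'$ gives $\rho\|\lambda-\hl(w')\|\le\|u\|$, which proves \eqref{eq:lip}. Strong concavity and smoothness give, respectively,
\begin{align*}
R(w')&\le F(w',\lambda)+\|u\|^2/(2\rho),\\
F(w',\lambda)&\le R(w)+\langle g(w),\Delta\rangle+\tfrac L2\|\Delta\|^2.
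\end{align*}
Together these prove \eqref{eq:descent}.
\end{IEEEproof}

\begin{lemma}\label{lem:pl}
For every $w\in\W$,
\begin{equation}
\beta^2\|g(w)\|^2\ge2\mu\,(R(w)-R^*-\delta). \label{eq:pl}
\end{equation}
If every $F(\cdot,\lambda)$ is $\mu$-PL, this holds with $0$ in place of $\delta$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda=\hl(w)$ and $\ell=\sum_ip_i\inf F_i(\cdot,\lambda)$. Assumption~\ref{as:dis} and the local PL conditions give
\[
\beta^2\|g(w)\|^2+\kappa^2\ge2\mu\,(R(w)-\ell).
\]
Moreover, $\ell\le\inf F(\cdot,\lambda)\le R^*$ and $\ell\le\sum_ip_iF_i^*=R^*-\Gamma$. Thus $\ell\le R^*-\max\{\Gamma,0\}$, which proves \eqref{eq:pl}. The last claim follows from the PL inequality for $F(\cdot,\lambda)$, because $\inf F(\cdot,\lambda)\le R^*$ and $\beta\ge1$.
\end{IEEEproof}

\begin{lemma}\label{lem:rec}
Let $A\ge0$ and let $t_0\ge1$ be an integer. Suppose that real numbers $x_t$ satisfy $x_t\le A$ for $t\le t_0$, and that for $t\ge t_0$,
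\[
x_{t+1}\le(1-s_t)x_t+As_tt^{-2/3},\qquad 1/t\le s_t\le1.
\]
Then $x_t\le Mt^{-2/3}$ for all $t\ge1$, where $M=A\max\{3,t_0\}$.
\end{lemma}
\begin{IEEEproof}
The claim is clear for $t\le t_0$. If it holds at some $t\ge t_0$, then $A\le M/3$ gives
\begin{align*}
x_{t+1}&\le Mt^{-2/3}\bigl(1-\tfrac23s_t\bigr)\\
&\le M\bigl(t^{-2/3}-\tfrac23t^{-5/3}\bigr)\le M(t+1)^{-2/3}.
\end{align*}
The last inequality holds because the convex function $t^{-2/3}$ lies above its tangents.
\end{IEEEproof}

We now prove the theorem, and may assume $\sigma<\infty$. The letter $C$ denotes constants that depend only on $L,\mu,\rho,\beta,E,c_1,c_2$. For a random vector $X$, the notation $X=\Ot(a)$ means $(\Ex\|X\|^2)^{1/2}\le C\sigma a$. By Minkowski's inequality, such bounds can be added and averaged.

\emph{Step 1: a round is one perturbed gradient step.}
By Assumptions \ref{as:var} and \ref{as:grad}, each local step \eqref{eq:local} has mean squared length at most $\eta_{w,t}^2(G^2+B_w^2)$. Therefore, for $0\le k\le E$,
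\begin{equation}
w_i^{t,k}-w_t=\Ot(1/t),\quad w_{t+1}-w_t=\Ot(1/t). \label{eq:drift}
\end{equation}
Split each sampled gradient into three parts: the exact gradient at $(w_t,\lambda_t)$, the sampling error, and the change in the exact gradient from $w_t$ to $w_i^{t,k}$. The third part is $\Ot(1/t)$ by smoothness and \eqref{eq:drift}. Averaging gives
\begin{align}
\frac{w_t-w_{t+1}}{E\eta_{w,t}}&=\nabla_wF(w_t,\lambda_t)+\zeta_t+\Ot(1/t), \label{eq:wstep}\\
\frac{\lambda_{t+1}-\lambda_t}{\eta_{\lambda,t}}&=\nabla_\lambda F(w_t,\lambda_t)+\zeta'_t+\Ot(1/t). \label{eq:lstep}
\end{align}
The averaged sampling errors $\zeta_t,\zeta_t'$ are $\Ot(1)$. By the tower property, they have mean zero given $(w_t,\lambda_t)$.

\emph{Step 2: the dual error.}
Let $e_t=\lambda_t-\hl(w_t)$, $b_t=\Ex\|e_t\|^2$ and $v_t=\nabla_\lambda F(w_t,\lambda_t)$. By \eqref{eq:lip} and \eqref{eq:drift}, the target $\hl(w_t)$ moves by $\Ot(1/t)=\eta_{\lambda,t}\Ot(t^{-1/3})$ in one round. So \eqref{eq:lstep} becomes
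\[
e_{t+1}=e_t+\eta_{\lambda,t}(v_t+\zeta_t'+r_t),\qquad r_t=\Ot(t^{-1/3}).
\]
We square this identity and take expectations. For the cross terms, we use $\langle e_t,v_t\rangle\le-\rho\|e_t\|^2$ from \eqref{eq:mono}, $\Ex\langle e_t,\zeta_t'\rangle=0$, and $2\langle e_t,r_t\rangle\le\rho\|e_t\|^2+\|r_t\|^2/\rho$. For the quadratic term, $\|v_t\|\le L\|e_t\|$ gives $\Ex\|v_t+\zeta_t'+r_t\|^2\le3L^2b_t+C\sigma^2$. Since $\eta_{\lambda,t}\le c_2t^{-2/3}$, the result is
\[
b_{t+1}\le(1-\rho\eta_{\lambda,t}+3L^2\eta_{\lambda,t}^2)\,b_t+C\sigma^2\eta_{\lambda,t}t^{-2/3}.
\]
Put $s_t=\rho\eta_{\lambda,t}/2$. There is a $t_0$, depending only on $L,\rho,c_1,c_2$, such that $3L^2\eta_{\lambda,t}^2\le s_t$ and $1/t\le s_t\le1$ for all $t\ge t_0$. Iterating the recursion from $b_1\le\sigma^2$ gives $b_t\le C\sigma^2$ for $t\le t_0$. Lemma~\ref{lem:rec} now yields $e_t=\Ot(t^{-1/3})$.

\emph{Step 3: the primal error.}
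Let $g_t=g(w_t)$ and $a_t=\Ex R(w_t)-R^*-\delta$. Smoothness gives $\|\nabla_wF(w_t,\lambda_t)-g_t\|\le L\|e_t\|$. By Step 2 and Assumption~\ref{as:grad}, $g_t=\Ot(1)$, so \eqref{eq:pl} shows that $a_t\le C\sigma^2$ for all $t$. By Step 2 again, \eqref{eq:wstep} becomes
\[
w_{t+1}-w_t=-E\eta_{w,t}(g_t+\zeta_t+q_t),\quad q_t=\Ot(t^{-1/3}).
\]
Consequently,
\begin{align*}
a_{t+1}&\le a_t-E\eta_{w,t}\,\Ex\langle g_t,g_t+q_t\rangle+C\sigma^2t^{-2}\\
&\le a_t-\tfrac12E\eta_{w,t}\,\Ex\|g_t\|^2+C\sigma^2t^{-5/3}\\
&\le(1-2E/t)\,a_t+C\sigma^2t^{-5/3}.
\end{align*}
The first line uses \eqref{eq:descent}, \eqref{eq:drift} and $\Ex\langle g_t,\zeta_t\rangle=0$. The second uses $-2\langle g_t,q_t\rangle\le\|g_t\|^2+\|q_t\|^2$. The third uses \eqref{eq:pl} and $\eta_{w,t}=2\beta^2/(\mu t)$.

Lemma~\ref{lem:rec}, with $s_t=2E/t$ and $t_0=2E$, gives $a_{T+1}\le C\sigma^2T^{-2/3}$, which is \eqref{eq:main}. The value of $\delta$ entered only through \eqref{eq:pl}, so the last claim of the theorem follows from the last claim of Lemma~\ref{lem:pl}. \hfill\IEEEQED

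\section{Necessity of a Nonvanishing Term on a Simple Example}
\label{app:example}
We prove Proposition~\ref{prop:example} by giving two PL functions whose average is flat at a nonoptimal level. Take $d=m=E=1$, two clients of weight $1/2$, and exact gradients. Choose a $C^\infty$ function $\varphi\ge0$ that vanishes for $|w|\ge2$ and equals $3-w^2/2$ on $[-1,1]$. Put $K=3+\max|\varphi'|$ and
\begin{align*}
f_\pm(w)&=\tfrac12(w\pm K)^2+\varphi(w),\\
F_\pm(w,\lambda)&=f_\pm(w)-\tfrac12\lambda^2.
\end{align*}

We first check the assumptions. Both risks are $1$-strongly concave in $\lambda$, and they are $L$-smooth for every $L\ge1+\max|\varphi''|$. Each $f_\pm$ has minimum $0$, attained at $\mp K$. For $|w|\ge2$ we have $(f_\pm')^2=2f_\pm$. For $|w|\le2$, the function $f_\pm$ is bounded and $|f_\pm'|\ge K-2-\max|\varphi'|=1$. Hence both $f_\pm$ are $\mu$-PL on $\Real$ for some $\mu>0$.

Since $\nabla_wF_\pm=\nabla_wF\pm K$, Assumption~\ref{as:dis} holds with $\beta=1$ and any $\kappa\ge K$. This includes $\kappa=L/\mu$ if $L$ is taken large enough. Let $\W=[-D,D]$ with $D=K+2K/\mu$. This interval contains both minimizers, and Assumption~\ref{as:grad} holds on it.

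The primal risk is
\[
R(w)=\tfrac12K^2+\tfrac12w^2+\varphi(w).
\]
It equals $K^2/2+3$ on $[-1,1]$, whereas $R(2)=K^2/2+2$. Also $F_\pm^*=0$, so $\Gamma=R^*\ge K^2/2>0$.

Set $\lambda_1=0$ and draw $w_1$ from any distribution on $[-1,1]$. On this interval $f_\pm'=\pm K$. The two clients therefore move to $w_1\mp\eta_{w,t}K$, and these points lie in $\W$ because $\eta_{w,t}\le2/\mu$. Their average is again $w_1$. Thus $w_t=w_1$ in every round, and $R(w_{T+1})-R^*\ge1$ for all $T$. \hfill\IEEEQED

\end{document}
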